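# Score-Guided Unlocking: Learning from Unlearnable Data with Logarithmically Many Clean Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearnable examples are meant to make published data worthless for training, and recent methods generate them cheaply, with a linear surrogate or with none. The intended guarantee is that a learner holding both clean and protected samples does no better than it would with the clean samples alone. We study this guarantee for Gaussian multi-index tasks in dimension $d$, with an arbitrary link function. We show that it fails exponentially for every defender whose surrogate has not itself found part of the relevant features. Learning from clean data alone takes $\Theta(d)$ samples. Given polynomially many protected samples, one learner reaches nearly optimal accuracy against all such defenders with $O(\log d)$ clean samples, even if every coordinate of every protected sample is moved by a small constant. The logarithm is optimal: a surrogate-free defender with $\ell_\infty$ budget $d^{-1/4}$ keeps every learner at chance level until it has $\Omega(\log d)$ clean samples. The proof shows that the true features are approximate eigenvectors of the Hessian of a log-density fitted to the protected data, and that only polynomially many distinct candidates can imitate them. Our results concern sample complexity; the learner is not computationally efficient.

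## 1 Introduction

People who publish images or text have little control over whether these end up in a training set. *Unlearnable examples* (Huang et al., 2021) offer a remedy: each sample is slightly altered before release, so that models trained on it generalize badly. Early methods computed the alterations with deep surrogate networks. Later ones are much cheaper. Some use no surrogate (Yu et al., 2022; Sandoval-Segura et al., 2022), and Perturbation-Induced Linearization (PIL; Liu et al., 2026) uses only a linear classifier. Their success suggests that a data owner can hide a task without being able to solve it.

Liu et al. (2026, Appendix A.1) set out two requirements for such protection:

1. A model trained only on protected data should perform at chance.
2. A model trained on both clean and protected data should perform as if it had seen only the clean part.

The second requirement matters most in practice, because an attacker can nearly always obtain a few clean samples. Liu et al. support it with experiments and with an analysis of one gradient step under an orthogonality assumption. This evidence concerns ordinary training, whereas published data are exposed to every learning algorithm.

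In this paper we determine how far a cheap defender can meet the two requirements against arbitrary learners. We work with multi-index tasks, in which the input is Gaussian and the label is an arbitrary function of a few hidden linear features. We call a defender *blind* if its surrogate gives no substantial help in locating those features. Otherwise the defender is unrestricted within its budget. Its perturbations may be nonlinear, randomized, label-dependent and controlled by a secret key.

A blind defender can meet the first requirement against every learner, but it cannot meet the second.

| Data available besides the clean samples | Clean samples needed |
|---|---|
| None | $\Theta(d)$ |
| Protected by the best defender that knows the hidden features | $\Theta(d)$ |
| Protected by the best blind defender | $\Theta(\log d)$ |

Our contributions are the following:

- We propose Score-Guided Unlocking (SGU), a single learner that needs only $O(\log d)$ clean samples against every blind defender with a small constant budget per coordinate (Theorem 1).
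- We identify the mechanism. The protected data determine a list of $d^{O(1)}$ candidates that contains the true features (Theorems 2 and 3).
- We prove a matching lower bound with a surrogate-free defender (Theorem 4). A dataset can therefore be provably unlearnable on its own and still reduce the need for clean data exponentially.

## 2 Related Work

**Unlearnable Examples.** Protective perturbations have been generated with deep surrogates (Huang et al., 2021; Fowl et al., 2021; Fu et al., 2022), with linear ones (Liu et al., 2026), and without any (Yu et al., 2022; Sandoval-Segura et al., 2022; Sadasivan et al., 2023). Zhang et al. (2026) survey the area. On the theoretical side, Sadasivan et al. analyze their own perturbation on Gaussian mixtures, Wang et al. (2025) certify accuracy bounds within a region of parameter space, and Zhu et al. (2026) relate protection to mutual information. Our bounds range over all learners and all blind defenders.

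**Countermeasures.** Adversarial training succeeds when the task has a robust classifier (Tao et al., 2021). Our tasks have none at the budgets we allow. The closest work is that of Sandoval-Segura et al. (2023). They remove class-wise perturbations by an orthogonal projection, and they show empirically that 5,000 clean images can extract useful features from networks trained on protected data. Li et al. (2026) find that pretraining also weakens protection. To our knowledge, the number of clean samples needed against a general class of defenders had not been determined.

**Learning from Untrusted Data.** The strategy of producing a short list and selecting from it with trusted samples comes from list-decodable and semi-verified learning (Balcan et al., 2008; Charikar et al., 2017). In the model of Charikar et al., a fraction of the untrusted samples is intact. Guarantees for Wasserstein corruption (Zhu et al., 2022) allow all samples to move, but their error grows with the displacement. Here every sample moves by up to $\epsilon\sqrt d$, while the signal has size $O(1)$. The idea that a secret can make adversarial noise act like random noise is familiar from coding theory (Lipton, 1994).

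**Independent Components.** We use three existing ideas. Our first stage is a form of projection pursuit density estimation (Friedman et al., 1984; Huber, 1985). The Hessian of the log-density is a classical tool for identifying exactly independent components (Theis, 2004). Quadratic forms of bounded matrices have statistical complexity $O(\log d)$, a fact that underlies the learnability of quantum states (Aaronson, 2007; Cheng et al., 2016).

## 3 The Proposed Method

### 3.1 Problem Statement

**Notation and Objective.** We write $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$ and for its density. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $P_V$ is the orthogonal projection onto $V$. A *frame* is a matrix $W\in\mathbb R^{d\times k}$ with $W^\top W=I$. We assume $d>k\ge1$.

Fix a measurable *link* $\psi=(\psi_1,\dots,\psi_K)$ from $\mathbb R^k$ to the probability simplex. A hidden frame $U$ is drawn uniformly. A clean sample is generated by

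$$x\sim\gamma_d,\qquad \Pr(y\mid x)=\psi_y(U^\top x).$$

This covers halfspaces, XOR, and teacher networks of any depth with $k$ first-layer neurons. The link is public, and $\psi,k,K$ do not depend on $d$.

Without loss of generality, all class probabilities $\kappa_y=\mathbb E_{\gamma_k}\psi_y$ are positive. Also without loss of generality, $\psi$ has *no idle direction*: there is no $u\ne0$ such that $\psi(\cdot+su)=\psi$ almost everywhere for all $s\in\mathbb R$. An idle direction can be removed by decreasing $k$.

The clean accuracy of a classifier $h$ is $\mathrm{acc}_U(h)=\mathbb E\,\psi_{h(x)}(U^\top x)$. The optimal accuracy is $\mathrm{acc}^*=\mathbb E_{\gamma_k}\max_y\psi_y$, and chance level is $\mathrm{acc}_0=\max_y\kappa_y$. The case of interest is $\mathrm{acc}^*>\mathrm{acc}_0$.

**Threat Model.** A *channel with budget $\epsilon$* is a randomized map $(x,y)\mapsto z$ such that

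$$\|z-x\|\le\epsilon\sqrt d\qquad\text{for all inputs }(x,y).$$

This is more permissive than the usual constraint $\|z-x\|_\infty\le\epsilon$.

The *defender* holds a dataset $\mathcal D$ of $n$ clean samples. It forms a *state* $S$, consisting of its secret keys and its surrogate, and $S$ selects a channel. The defender applies this channel independently to each sample and publishes $\mathcal D_u=\{(z_i,y_i)\}_{i=1}^n$. We let $b$ be a bound on the conditional mutual information $I(S;\mathcal D\mid U)$. For a state made of a random key and a trained surrogate, $b$ can be the number of bits used to store the surrogate. PIL has this form, with $b=O(d)$ at fixed numerical precision.

The *learner* receives $\mathcal D_u$ and a separate set $\mathcal D_c$ of $m$ fresh clean samples. It knows neither the state nor the defender's algorithm.

### 3.2 Score-Guided Unlocking

Accuracy on protected data cannot identify $U$. For example, adding opposite shifts of length $\epsilon\sqrt d$ to two classes makes exponentially many different directions classify them almost perfectly. We instead look for features that, within each class, have the correct distribution *and are nearly independent of the rest of the input*.

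**1. Smoothing.** We replace a protected input $z$ by $w=(z+g)/\sqrt2$, where $g\sim\gamma_d$ is fresh noise. Let $r_y=\psi_y/\kappa_y$, so that $U^\top x$ has density $r_y\gamma_k$ in class $y$. If there were no perturbation, $U^\top w$ would have density

$$q_y=\tilde r_y\gamma_k,\qquad \tilde r_y(t)=\mathbb E_{\zeta\sim\gamma_k}\,r_y\big((t+\zeta)/\sqrt2\big).\tag{1}$$

**2. Density Fitting.** For a density $p$ on $\mathbb R^d$ and a frame $W$, let $w_\perp=(I-WW^\top)w$, and let $p_\perp$ be the marginal density of $w_\perp$. In class $y$, define

$$p^W(w)=p_\perp(w_\perp)\,q_y(W^\top w).\tag{2}$$

Starting from $\gamma_d$, we apply such replacements as long as one of them noticeably improves the likelihood. Call the result $p_y$.

**3. Hessian Test.** We differentiate the smoothed scores of $p_y$ and $q_y$:

$$H_y(v)=\nabla^2_v\,\mathbb E_{g\sim\gamma_d}\log p_y(v+g/2),\qquad \Phi_y(s)=\nabla_s^2\,\mathbb E_{\zeta\sim\gamma_k}\log q_y(s+\zeta/2).\tag{3}$$

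Take one further protected input $z_y$ from each class, and let $v_y\sim N(z_y/\sqrt2,I/4)$. With $\tanh$ acting on the eigenvalues of a symmetric matrix, put

$$\mathrm{Err}(W)=\sum_y\mathbb E_{v_y}\big\|W^\top\tanh(H_y(v_y))\,W-\tanh\Phi_y(W^\top v_y)\big\|^2.$$

A frame $W$ *passes the test* with parameters $(R,\alpha)$ if

$$\max_y\|W^\top z_y\|\le R\qquad\text{and}\qquad \mathrm{Err}(W)\le\alpha.\tag{4}$$

Algorithm 1 combines these steps. It uses a tolerance $\tau\in(0,1)$ and a $(\tau/\sqrt d)$-net $\mathcal N$ of the frames, with $\log|\mathcal N|=O(d\log d)$. The number of rounds is $T=O(d)$, the batch size is $\ell=O(d^3\log d)$, and the block size is $n_0=O(d^4\log d)$. Their constants are fixed in the appendix. A set of frames is *$\theta$-separated* if $\|WW^\top-W'W'^\top\|_{\rm op}\ge\theta$ for all distinct members $W,W'$.

> **Algorithm 1: Score-Guided Unlocking**
>
> **Input:** protected set $\mathcal D_u$, clean set $\mathcal D_c$, parameters $\tau,\alpha,R,\theta$.
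>
> 1. Split $\mathcal D_u$ into blocks of $n_0$ samples and keep one block, chosen uniformly.
> 2. For each class $y$, set $p_y\leftarrow\gamma_d$ and repeat at most $T$ times:
>    - Smooth $\ell$ unused samples of class $y$ to obtain $w_1,\dots,w_\ell$.
>    - Find $W\in\mathcal N$ maximizing $\frac1\ell\sum_i\log\big(p_y^W(w_i)/p_y(w_i)\big)$.
>    - If the maximum is below $2\tau$, stop. Otherwise set $p_y\leftarrow p_y^W$.
> 3. Take one unused sample $z_y$ of each class. Let $\mathcal C\subseteq\mathcal N$ be the set of frames that pass (4).
> 4. Let $\mathcal C'$ be a maximal $\theta$-separated subset of $\mathcal C$. Let $\mathcal L$ consist of all $WO$, with $W\in\mathcal C'$ and $O$ in a fixed finite $\theta$-net of the orthogonal group $O(k)$.
> 5. Among the classifiers $h_L(x)=\arg\max_y\psi_y(L^\top x)$ with $L\in\mathcal L$, **return** one with the highest accuracy on $\mathcal D_c$.

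If the block runs out of samples or the list is empty, the output is arbitrary. Clean data are used only in Step 5.

## 4 Main Results

### 4.1 Effectiveness of SGU Against All Blind Defenders

A fixed subspace $V$ of dimension $r$ satisfies $\mathbb E\|P_VU\|^2=kr/d$. Blindness says that the defender's state does not allow a much better choice.

**Assumption 1 ($\beta$-blindness).** For every integer $r$ and every subspace $V(S)$ of dimension at most $r$ that is determined by the state,

$$\mathbb E\|P_{V(S)}U\|^2\le\beta+4kr/d.$$

**Theorem 1.** *For every link $\psi$ and every $\eta>0$, there are constants $\epsilon_0>0$ and $C$, and parameters $\tau,\alpha,R,\theta$, all independent of $d$, with the following property. Consider any defender with budget $\epsilon\le\epsilon_0$ that satisfies Assumption 1 with $\beta\le\epsilon_0$. If*

$$n\ge C(1+b)\,d^4\log d\qquad\text{and}\qquad m\ge C\log d,$$

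*then, with probability at least $1-\eta$, Algorithm 1 returns a classifier $h$ with $\mathrm{acc}_U(h)\ge\mathrm{acc}^*-\eta$.*

The proof is in Appendix A.5. Since $\epsilon_0$ does not depend on $d$, the perturbation may be larger than the signal by a factor of order $\sqrt d$.

### 4.2 Which Defenders Are Blind

**Proposition 1.**

*(a) Every state is $\beta$-blind with $\beta=4k\,I(S;U)/d$.*

*(b) Let $d\ge2K$. Let $\Theta\in\mathbb R^{d\times K}$ be a linear surrogate such that $(OU,O\Theta)$ has the same law as $(U,\Theta)$ for every orthogonal $O$. Suppose that $S$ is a function of $\Theta$ and of a key independent of $(U,\Theta)$. Then $S$ is $\beta$-blind with $\beta=2\,\mathbb E\|P_{\mathrm{span}\,\Theta}U\|^2$.*

The proof is in Appendix A.6. By part (a), Theorem 1 covers every defender whose state is a random key, on every task. It also covers any surrogate that carries at most a small constant times $d$ bits about $U$.

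The symmetry in part (b) holds for a linear classifier trained by SGD from a zero or isotropic Gaussian initialization. For PIL with such a surrogate, and for any other way of building perturbations from it, there are therefore two possibilities. Either the linear weights already have constant expected overlap with the true features, or $O(\log d)$ clean samples unlock the data. For example, suppose that $\psi(-t)=\psi(t)$, as for XOR. Then the surrogate formed by the class means has $\beta=O(1/d)$ for every $n$.

## 5 Protected Data Do Determine a Short List

Theorem 1 rests on two facts: the hidden frame passes the Hessian test, and few frames can pass it. Neither fact uses Assumption 1.

**The Hidden Frame Passes.** Every channel has a small subspace, which we call its *footprint*, outside which it cannot conceal the features.

**Theorem 2.** *For every $\eta>0$ there is $R=R(\psi,\eta)$, and for every $\alpha>0$ there is $\tau_0=\tau_0(\psi,\eta,\alpha)>0$, such that the following holds for all $\tau\le\tau_0$. Every channel with budget $\epsilon\le\tau$ determines a subspace $V$ with $\dim V\le2K\epsilon d$. Let $U$ be any frame with $\|P_VU\|\le\tau$, and run Steps 2 and 3 on independent protected samples from this channel. Then, with probability at least $1-\eta$, the set $\mathcal C$ contains a frame $W$ with $\|W-U\|\le3\tau$.*

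After smoothing, the perturbation has total Fisher information $O(\epsilon^2d)$ relative to the Gaussian. Only $O(\epsilon d)$ orthogonal directions can receive more than $\epsilon$ of it. A hidden frame that avoids them remains nearly an independent component. The fitted density must reflect this, since otherwise the replacement (2) would still improve the likelihood. The proof is in Appendices A.2 and A.3.

**Few Frames Pass.** The second fact holds regardless of how the matrices $H_y$ were produced.

**Theorem 3.** *For every $R>0$ and $\theta\in(0,1]$, there are $\alpha>0$ and $C$, depending only on $(\psi,R,\theta)$, with the following property. For arbitrary points $z_y\in\mathbb R^d$ and arbitrary measurable symmetric-matrix-valued maps $H_y$, every $\theta$-separated set of frames that pass (4) has at most $d^C$ elements.*

Separated frames give separated functions $v\mapsto\tanh\Phi_y(W^\top v)$. If the frames pass the test, these functions are all close to quadratic forms of one bounded matrix field. Such quadratic forms have Gaussian complexity $O(\sqrt{\log d})$, which limits their packing number to $d^{O(1)}$. The proof is in Appendix A.4.

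## 6 Partial Perturbation: How Many Clean Samples Are Really Needed?

Selecting from a net of frames with constant mesh shows that $O(d)$ clean samples suffice without protected data. The next theorem shows that this bound and that of Theorem 1 are both tight, and that Assumption 1 cannot be dropped.

**Theorem 4.** *For every link $\psi$ and every $\eta>0$, there is $c>0$ such that the following holds for all large $d$. In each situation below, every learner satisfies $\Pr[\mathrm{acc}_U(h)\ge\mathrm{acc}_0+\eta]\le\eta$.*

*(a) The learner has $m\le cd$ clean samples and no protected data.*

*(b) The learner has $m\le cd$ clean samples and protected data from a certain defender with $S=U$.*

*(c) The learner has $m\le c\log d$ clean samples and protected data from a certain defender whose state is an independent random key.*

*In (b) and (c), the perturbations satisfy $\|z-x\|_\infty\le d^{-1/4}$, and any $n\le\exp(d^{1/5})$ is allowed.*

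The defender in (c) plants about $d^{1/8}$ decoy copies of the task that are exchangeable with the true one. With $m=0$, it meets the first requirement of Section 1 against every learner. It is also $0$-blind, so Theorem 1 applies to it. The proof is in Appendix A.7.

**When Linear Shortcuts Suffice.** The Hessian test relies on the classes not all being Gaussian along a hidden direction. In our model this is automatic (Lemma 4). Outside the model it can fail, and then a linear shortcut can meet the second requirement up to a small additive term.

Let $y=\pm1$ be uniform, and let $x=y\mu+g$ with $\mu$ unknown and $g\sim\gamma_d$. Draw a key $v\sim N(0,I/j)$ with $j=\lceil6\epsilon^{-2}\log d\rceil$, and publish $z=x+yv$. Then $\|v\|_\infty\le\epsilon$ with probability at least $1-2/d^2$. The law of the protected data is determined by $\mu+v$, which is distributed as the average of $yx$ over $j$ clean samples. Hence any number of protected samples can be simulated from $j$ clean ones. Theorem 1 shows that this behavior of Gaussian mixtures does not carry over to multi-index tasks.

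## 7 Conclusion

On Gaussian multi-index tasks, a blind defender can hide the true features among polynomially many decoys, and it can do no more. Its protection is worth $\Theta(\log d)$ clean samples, compared with $\Theta(d)$ for a defender that knows the features. Chance accuracy under full protection therefore does not show that protected data contribute nothing, even when it holds for all learners.

The result has limits. Our learner takes exponential time, needs a large polynomial number of protected samples, knows the link, and knows which samples are clean. Its constants come from compactness and are not explicit. We do not cover natural image distributions, or surrogates that have learned a substantial part of the features but not all of them. The main open question is whether an efficient learner can achieve the same bound. If none can, cheap protection could still rest on computational hardness.

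## A Appendix

### A.1 Standard Inequalities

We use the following published results, together with the inequalities of Hoeffding and Bernstein.

- **(I1) Transport** (Talagrand, 1996). Any law $P$ on $\mathbb R^d$ has a coupling $a\sim P$, $a'\sim\gamma_d$ with $\mathbb E\|a-a'\|^2\le2\,\mathrm{KL}(P\|\gamma_d)$.
- **(I2) Log-Sobolev** (Gross, 1975). A smooth positive density $f$ on $\mathbb R^k$ satisfies $\mathrm{KL}(f\|\gamma_k)\le\frac12\mathbb E_f\|\nabla\log(f/\gamma_k)\|^2$.
- **(I3) Pinsker** (see Barron, 1986). If $D=\mathrm{KL}(P\|Q)$, then $\|P-Q\|_1\le\sqrt{2D}$ and $\mathbb E_P|\log(dP/dQ)|\le D+\sqrt{2D}$.
- **(I4) Sudakov** (Vershynin, 2018, Ch. 7). If $N$ centered jointly Gaussian variables satisfy $\mathbb E(X_i-X_j)^2\ge\alpha$ for all $i\ne j$, then $\mathbb E\max_iX_i\ge c\sqrt{\alpha\log N}$.
- **(I5) Matrix Gaussian series** (Tropp, 2015, Ch. 4). For symmetric $d\times d$ matrices $A_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum_ig_iA_i\|_{\rm op}\le(2\|\sum_iA_i^2\|_{\rm op}\log 2d)^{1/2}$.
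- **(I6) Concentration** (Vershynin, 2018, Ch. 5). An $L$-Lipschitz function of a uniform frame exceeds its mean by $s$ with probability at most $2e^{-cds^2/L^2}$.
- **(I7) Donsker–Varadhan and Fano.** We have $\mathbb EF(X,Y)\le I(X;Y)+\log\sup_y\mathbb Ee^{F(X,y)}$. In particular, if $\Pr[(X,y)\in E]\le q<1$ for every fixed $y$, then $\Pr[(X,Y)\in E]\le(I(X;Y)+\log2)/\log(1/q)$.

**Gaussian Mixtures.** Let $f$ be the density of $(\xi+g)/\sqrt2$ on $\mathbb R^j$, where $g\sim\gamma_j$ is independent of $\xi$. We call such an $f$ *smoothed*. It equals $\pi^{-j/2}\,\mathbb E\exp(-\|t-\xi/\sqrt2\|^2)$, so Jensen's inequality gives

$$0\le\log\big(\pi^{-j/2}/f(t)\big)\le2\|t\|^2+\mathbb E\|\xi\|^2.\tag{5}$$

Let $\mathbb E_t$ denote expectation under the posterior of $\xi$ given $t$. Then $\nabla\log f(t)=-2\,\mathbb E_t[t-\xi/\sqrt2]$ and $\mathbb E_t\exp(\|t-\xi/\sqrt2\|^2)=\pi^{-j/2}/f(t)$. Jensen's inequality now gives

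$$\|\nabla\log f(t)\|^2\le4\log(1/f(t)).\tag{6}$$

Each $q_y$ is smoothed, with $\xi\sim r_y\gamma_k$ and $\mathbb E\|\xi\|^2\le k/\kappa_y$.

**Lemma 1.** *Let $f:\mathbb R^k\to\mathbb R$ be bounded and measurable. Let $X\sim\gamma_k$, and let $X'$ have a density bounded by $1$. Then $\mathbb E|f(X)-f(X')|\to0$ as $\mathbb E\|X-X'\|^2\to0$, uniformly over such pairs.*

*Proof.* When $\mathbb E\|X-X'\|^2\le1$, a large fixed ball carries all but an arbitrarily small part of both laws. Choose a Lipschitz $f_0$ with $|f_0|\le\sup|f|$ that is arbitrarily close to $f$ in $L^1$ of this ball. By the density bounds, replacing $f$ with $f_0$ changes the expectation arbitrarily little. For $f_0$ the claim is immediate. ∎

In particular, there is a nondecreasing function $\chi$, depending only on $\psi$, with $\chi(s)\to0$ as $s\to0$, such that

$$|\mathrm{acc}_U(h)-\mathrm{acc}_L(h)|\le\chi(\|U-L\|)\qquad\text{for all frames }U,L\text{ and all }h.\tag{7}$$

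### A.2 The Hidden Frame Is Nearly an Independent Component

In this subsection, $C$ denotes constants that depend only on $\psi$.

**Problem Setup.** Fix a channel with budget $0<\epsilon\le\tau<1$ and a label $y$. In the *null experiment*, we draw $x\sim\gamma_d$, feed $(x,y)$ to the channel, and set

$$\delta=z-x,\qquad w=(z+g)/\sqrt2,\qquad a=\sqrt2x-w.$$

This experiment does not involve $U$. Write $\mathbb E_0$ for its expectation and $\rho$ for the density of $w$. The *real experiment* for class $y$ is obtained by reweighting with $r_y(U^\top x)\le1/\kappa_y$. Let $\nu$ be the density of $w$ in the real experiment.

**The Footprint.** If $\delta$ were zero, then $(a,w)$ would have law $\gamma_d\otimes\gamma_d$ in the null experiment. Given $x$, the law of $w$ is a mixture of the Gaussians $N((x+\delta)/\sqrt2,I/2)$. Each of them has divergence $\|\delta\|^2/2$ from $N(x/\sqrt2,I/2)$. Convexity and the chain rule give

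$$\mathrm{KL}\big(\mathrm{law}_0(a,w)\,\|\,\gamma_d\otimes\gamma_d\big)\le\frac{\epsilon^2d}2,\qquad \mathrm{KL}(\nu\|\gamma_d)\le\log\frac1{\kappa_y}+\frac{\epsilon^2d}2.\tag{8}$$

Apply (I1) to the conditional law of $a$ given $w$. This extends the null experiment by a vector $a'\sim\gamma_d$ that is independent of $w$ and satisfies $\mathbb E_0\|a-a'\|^2\le\epsilon^2d$. Since $\nabla\log\rho(w)=-2w+\sqrt2\,\mathbb E_0[z\mid w]$ and $\mathbb E_0[a'\mid w]=0$, we have

$$\nabla\log\rho(w)+w=\mathbb E_0\big[a-a'+\sqrt2\delta\mid w\big].\tag{9}$$

Summing over the $K$ null experiments, define

$$B=\sum_y\mathbb E_0\big[\delta\delta^\top+(a-a')(a-a')^\top\big],\qquad\text{so that}\qquad \operatorname{tr}B\le2K\epsilon^2d.$$

The footprint $V$ is the span of the eigenvectors of $B$ with eigenvalue greater than $\epsilon$. It depends only on the channel, and $\dim V\le2K\epsilon d$.

**Choice of the Frame.** Suppose that $\|P_VU\|\le\tau$. Write the polar decomposition $P_{V^\perp}U=U_0A$, where $U_0$ is a frame in $V^\perp$ and $A=(U^\top P_{V^\perp}U)^{1/2}$. Since $\|I-A\|\le\operatorname{tr}(I-A^2)=\|P_VU\|^2$, we get

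$$\|U_0-U\|\le2\|P_VU\|.\tag{10}$$

Choose $W\in\mathcal N$ within $\tau/\sqrt d$ of $U_0$. Then $\|B^{1/2}W\|\le\sqrt{k\epsilon}+\sqrt{2K}\,\epsilon\tau$. Hence

$$\|W-U\|\le3\tau,\qquad\operatorname{tr}(W^\top BW)\le C\tau.\tag{11}$$

Write $t=W^\top w$, and drop the index $y$ from $q_y,r_y,\tilde r_y,\kappa_y$. In Lemmas 2 and 3, limits are taken along an arbitrary sequence of the above instances with $\tau\to0$. The dimension, the channel and $U$ may all vary along the sequence. The conclusions are therefore uniform in these objects.

**Lemma 2.** *Under $\nu$, the variables $\|t\|^2$ are uniformly integrable, and $\mathrm{KL}(\nu\,\|\,\nu_\perp\otimes q)\to0$.*

*Proof.* In the null experiment, $t=W^\top(x+g)/\sqrt2+W^\top\delta/\sqrt2$. The first term has law $\gamma_k$, and the second tends to zero in $L^2$ by (11). So $\|t\|^2$ is uniformly integrable under $\rho$, and also under $\nu\le\rho/\kappa$.

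Apply (I2) to the conditional density of $t$ given $w_\perp$ under $\rho$. By (9) and (11),

$$\mathrm{KL}(\rho\,\|\,\rho_\perp\otimes\gamma_k)\le\tfrac12\,\mathbb E_0\|W^\top(\nabla\log\rho(w)+w)\|^2\le\tfrac32\operatorname{tr}(W^\top BW)\to0.\tag{12}$$

Next, $\nu=\bar r\rho$, where $\bar r(w)=\mathbb E_0[r(U^\top x)\mid w]$. Put $X=U^\top x$ and $X'=W^\top(w+a')/\sqrt2$. Because $x=(w+a)/\sqrt2$,

$$X-X'=(U-W)^\top x+W^\top(a-a')/\sqrt2.$$

This tends to zero in $L^2$ by (11). Since $a'$ is independent of $w$, the density of $X'$ is at most $\pi^{-k/2}$, and $\mathbb E_0[r(X')\mid w]=\tilde r(t)$. Lemma 1 gives

$$\mathbb E_0|\bar r(w)-\tilde r(t)|\to0.\tag{13}$$

Finally,

$$\mathrm{KL}(\nu\|\nu_\perp\otimes q)\le\mathrm{KL}(\nu\|\rho_\perp\otimes q)=\mathbb E_\nu\log\frac{\rho}{\rho_\perp\otimes\gamma_k}+\mathbb E_\nu\log\frac{\bar r(w)}{\tilde r(t)}.$$

The first term on the right tends to zero by (12), (I3) and $\nu\le\rho/\kappa$. For the second term, (5) gives $\tilde r(t)\ge e^{-C(1+\|t\|^2)}$. Together with (13) and the tightness of $t$, this shows that the integrand tends to zero in probability. Its positive part is at most $C(1+\|t\|^2)$, which is uniformly integrable. So the second term has limit superior at most zero. ∎

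### A.3 Proof of Theorem 2

We first show that a density which cannot be improved along $W$ has the correct score along $W$.

**Lemma 3.** *In each instance of Appendix A.2, let $p$ be a smoothed density on $\mathbb R^d$ with finite second moment and $\mathbb E_\nu\log(p^W/p)\le3\tau$. Put*

$$e(w)=W^\top\nabla\log p(w)-\nabla\log q(W^\top w).$$

*Then $\mathbb E_\nu\|e(w)\|^2\to0$.*

*Proof.* Let $f=f_{w_\perp}$ be the conditional density of $t$ given $w_\perp$ under $p$. It is a smoothed density on $\mathbb R^k$. We have $p^W/p=q(t)/f(t)$ and $e(w)=\nabla\log f(t)-\nabla\log q(t)$. By Lemma 2,

$$0\le\mathrm{KL}(\nu\,\|\,\nu_\perp f)=\mathrm{KL}(\nu\,\|\,\nu_\perp\otimes q)+\mathbb E_\nu\log(q/f)\le o(1)+3\tau.$$

Apply (I3) to both divergences and use the triangle inequality. This gives

$$\mathbb E_\nu\big|\log(f(t)/q(t))\big|\to0,\qquad \mathbb E_{\nu_\perp}\|f-q\|_{L^1(\mathbb R^k)}\to0.\tag{14}$$

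The first and second derivatives of a smoothed density on $\mathbb R^k$ are bounded by a constant depending only on $k$. A small $L^1$ distance between two such densities therefore forces both their values and their gradients to be uniformly close. Since $t$ is tight and $q$ is bounded below on compact sets, (14) implies that $e(w)\to0$ in probability.

By (6) and (5),

$$\|e(w)\|^2\le8\log\frac1{f(t)}+8\log\frac1{q(t)}\le8\Big|\log\frac{f(t)}{q(t)}\Big|+C(1+\|t\|^2).$$

The right side is uniformly integrable by (14) and Lemma 2. So $e(w)\to0$ in $L^2$. ∎

Consequently, there is a function $\omega(\tau)$, depending only on $\psi$ and tending to zero with $\tau$, such that $\mathbb E_\nu\|e\|^2\le\omega(\tau)$ in every instance and every class.

**Termination of Step 2.** By (8), $\mathrm{KL}(\nu\|\gamma_d)\le C_0d$ with $C_0=1+\max_y\log(1/\kappa_y)$. Set $T=\lceil C_0d/\tau\rceil+1$.

The initial density $\gamma_d$ is smoothed, with $\xi\sim\gamma_d$. For any frame $F$, the update $p\mapsto p^F$ replaces $\xi$ by $(I-FF^\top)\xi+Fs$, where $s\sim r\gamma_k$ is independent. Thus every density considered in Step 2 is smoothed, with $\mathbb E\|\xi\|^2\le d+Tk/\kappa$. By (5),

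$$|\log(p^F(w)/p(w))|\le2\|w\|^2+d+Tk/\kappa.$$

Under $\nu$ this bound has subexponential norm $O(d)$, where the constants now depend on $\psi,\tau,\eta$. Each batch is independent of the current density. Apply Bernstein's inequality and a union bound over $\mathcal N$, the rounds and the classes. With $\ell=O(d^2\log(KT|\mathcal N|/\eta))=O(d^3\log d)$, all empirical averages are within $\tau$ of their means with probability at least $1-\eta/3$.

On this event, each update lowers $\mathrm{KL}(\nu\|p)$ by at least $\tau$. The stopping rule is therefore triggered within $T$ rounds. At that point $\mathbb E_\nu\log(p^F/p)\le3\tau$ for every $F\in\mathcal N$, including the frame $W$ of (11). Hence Lemma 3 applies to every $p_y$.

**From Scores to Hessians.** By (5) and (6), the scores of $p_y$ and $q_y$ grow at most linearly. Gaussian integration by parts in (3) gives $H_y(v)=2\,\mathbb E_g[g\,\nabla\log p_y(v+g/2)^\top]$, and likewise for $\Phi_y$. Therefore

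$$H_y(v)W-W\Phi_y(W^\top v)=2\,\mathbb E_g\big[g\,e(v+g/2)^\top\big].$$

The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|H_y(v)W-W\Phi_y(W^\top v)\|^2\le4\,\mathbb E_g\|e(v+g/2)\|^2.\tag{15}$$

Let $H$ and $\Phi$ be symmetric, with eigenvalues $\lambda_i$ and $\mu_j$. In their eigenbases, the entries of $HW-W\Phi$ are $(\lambda_i-\mu_j)W_{ij}$. Since $\tanh$ is 1-Lipschitz,

$$\|W^\top\tanh(H)W-\tanh\Phi\|\le\|\tanh(H)W-W\tanh\Phi\|\le\|HW-W\Phi\|.\tag{16}$$

**Conclusion.** The point $z_y$ is independent of $p_y$, and $v_y+g/2$ has law $\nu$ once we average over $z_y$. By (15) and (16), the expectation of $\mathrm{Err}(W)$ over the points $z_y$ is at most $4K\omega(\tau)$. By (11), $\mathbb E\|W^\top z_y\|^2\le(2k+C)/\kappa_y$.

By Markov's inequality, we can choose $R=R(\psi,\eta)$ so that the first condition in (4) fails with probability at most $\eta/3$. We then choose $\tau_0$ so that $4K\omega(\tau)/\alpha\le\eta/3$ for all $\tau\le\tau_0$. It follows that $W\in\mathcal C$ with probability at least $1-\eta$. ∎

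### A.4 Proof of Theorem 3

**Lemma 4.** *There is no $u\ne0$ in $\mathbb R^k$ such that every $\Phi_y$ is constant along all lines parallel to $u$.*

*Proof.* Suppose that such a $u$ exists. Then all third finite differences of $s\mapsto\mathbb E\log q_y(s+\zeta/2)$ in direction $u$ vanish. Gaussian convolution is injective on functions of polynomial growth, so the same holds for $\log q_y$. Thus $\log q_y$, and hence $\log\tilde r_y$, is a polynomial of degree at most two on each line parallel to $u$.

Fix such a line. Each $\tilde r_y$ is positive and bounded. On the line it is therefore either constant or tends to zero at both ends. We also have $\sum_y\kappa_y\tilde r_y=1$. Passing to infinity along the line shows that the constant terms alone sum to $1$. By positivity, there are no other terms.

Hence every $\tilde r_y$ is invariant along $u$. By injectivity again, so is every $\psi_y$, almost everywhere. This makes $u$ an idle direction, a contradiction. ∎

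**Separated Frames Give Separated Functions.** Put $\Psi_y=\tanh\Phi_y$, which is bounded and continuous. For $\|u\|\le1$, let $\zeta,\zeta'\sim\gamma_k$ be jointly Gaussian with cross-covariance $I-uu^\top$. Define

$$D(s_1,\dots,s_K,u)=\sum_y\mathbb E\|\Psi_y(s_y+\zeta/2)-\Psi_y(s_y+\zeta'/2)\|^2.$$

This function is continuous. The support of $(\zeta,\zeta')$ consists of all pairs whose difference is a multiple of $u$, and $\tanh$ is injective on symmetric matrices. So Lemma 4 gives $D>0$ whenever $u\ne0$. Define $\alpha>0$ by letting $64\alpha$ be the minimum of $D$ over the compact set where $\|s_y\|\le R$ and $\theta\le\|u\|\le1$.

For matrix-valued functions of $(y,v)$, write $\|F\|_\star^2=\sum_y\mathbb E\|F(y,v_y)\|^2$. Put $A_y=\tanh H_y$ and

$$G_W(y,v)=\Psi_y(W^\top v),\qquad F_W(y,v)=W^\top A_y(v)W.$$

Let $W$ and $W'$ be $\theta$-separated frames that pass the test. Their spans have equal dimension, so there is a unit vector $\sigma$ with $W'^\top\sigma=0$ and $\|W^\top\sigma\|\ge\theta$. Obtain $v_y'$ from $v_y$ by independently resampling its coordinate along $\sigma$. Then $v_y'$ has the same law as $v_y$, and $W'^\top v_y'=W'^\top v_y$.

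The pair $(W^\top v_y,W^\top v_y')$ has the law used in the definition of $D$, with $s_y=W^\top z_y/\sqrt2$ and $u=W^\top\sigma$. The triangle inequality gives $8\sqrt\alpha\le\sqrt D\le2\|G_W-G_{W'}\|_\star$. Passing the test implies $\|F_W-G_W\|_\star\le\sqrt\alpha$, and likewise for $W'$. Therefore

$$\|F_W-F_{W'}\|_\star\ge2\sqrt\alpha.\tag{17}$$

**Counting.** Consider a $\theta$-separated set of $N$ frames that pass the test. It is finite by compactness. By (17) and the law of large numbers, there are points $v_{jy}$, for $1\le j\le J$, such that all distinct pairs in the set satisfy

$$\frac1J\sum_{j,y}\|F_W(y,v_{jy})-F_{W'}(y,v_{jy})\|^2\ge\alpha.$$

Let $\Gamma_{jy}$ be independent $k\times k$ matrices with independent standard Gaussian entries, and let $W_i$ denote the columns of $W$. Define

$$X_W=\frac1{\sqrt J}\sum_{j,y}\langle\Gamma_{jy},F_W(y,v_{jy})\rangle=\sum_{i,i'\le k}W_i^\top\Big(\frac1{\sqrt J}\sum_{j,y}(\Gamma_{jy})_{ii'}A_y(v_{jy})\Big)W_{i'}.$$

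Then $\mathbb E(X_W-X_{W'})^2\ge\alpha$ for distinct members of the set. Since $\|A_y(v)\|_{\rm op}\le1$, inequalities (I4) and (I5) give

$$c\sqrt{\alpha\log N}\le\mathbb E\max_WX_W\le k^2\sqrt{2K\log2d}.$$

Hence $N\le d^C$. ∎

### A.5 Proof of Theorem 1

**Parameters.** Choose the constants in the following order.

1. Take $\theta\in(0,1)$ with $\chi((4+\sqrt{2k})\theta)\le\eta/2$.
2. Take $R$ from Theorem 2, with failure probability $\eta/5$.
3. Take $\alpha$ from Theorem 3.
4. Take $\tau=\min(\tau_0,\theta)$, with $\tau_0$ from Theorem 2.
5. Take $\epsilon_0\le\tau$ with $(1+8kK)\epsilon_0/\tau^2\le\eta/5$.
6. Take $n_0=O(T\ell)$ so that $n_0$ independent samples contain at least $T\ell+1$ of each class, except with probability $\eta/5$.

**Dependence of the State on the Data.** Let $\mathcal D_1,\dots,\mathcal D_M$ be the clean versions of the $M=\lfloor n/n_0\rfloor$ blocks. They are independent given $U$, so

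$$\sum_jI(S;\mathcal D_j\mid U)\le I(S;\mathcal D\mid U)\le b.$$

By Pinsker's inequality, replacing the uniformly chosen block with a fresh one changes its joint law with $(U,S)$ by at most $\sqrt{b/2M}$ in total variation. This is at most $\eta/5$ when $C$ is large. At this cost we may assume that, given $(U,S)$, the block consists of independent protected samples from the channel selected by $S$.

**The List Contains a Good Frame.** Let $V(S)$ be the footprint of that channel. Assumption 1 gives $\mathbb E\|P_{V(S)}U\|^2\le\beta+8kK\epsilon$. By Markov's inequality, $\|P_{V(S)}U\|\le\tau$ except with probability $\eta/5$. By Theorem 2, except with a further probability $\eta/5$, some $W\in\mathcal C$ satisfies $\|W-U\|\le3\theta$.

By maximality, some $W'\in\mathcal C'$ satisfies $\|WW^\top-W'W'^\top\|_{\rm op}<\theta$. If $\varphi_1,\dots,\varphi_k$ are the principal angles between the two spans, then

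$$\min_{O\in O(k)}\|W-W'O\|^2=2\sum_i(1-\cos\varphi_i)\le2\sum_i\sin^2\varphi_i\le2k\theta^2.$$

So $\mathcal L$ contains a frame $L$ with $\|L-U\|\le(4+\sqrt{2k})\theta$. Since $\mathrm{acc}_L(h_L)=\mathrm{acc}^*$, inequality (7) gives $\mathrm{acc}_U(h_L)\ge\mathrm{acc}^*-\eta/2$.

**Conclusion.** By Theorem 3, $\log|\mathcal L|=O(\log d)$. The clean set is independent of $\mathcal L$ given $U$. By Hoeffding's inequality, $C\log d$ clean samples estimate the accuracies of all listed classifiers within $\eta/4$, except with probability $\eta/5$. The returned classifier then has accuracy at least $\mathrm{acc}^*-\eta$. The five failure probabilities sum to $\eta$. ∎

### A.6 Proof of Proposition 1

Let $u$ be a column of $U$. In both parts it suffices to bound $\mathbb E\|P_{V(S)}u\|^2$ and sum over the $k$ columns.

**Part (a).** A vector $g\sim\gamma_d$ can be written as $\|g\|u$, with $\|g\|$ independent of $u$. For a fixed $V$ of dimension at most $r$, Jensen's inequality gives

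$$\mathbb E\exp(d\|P_Vu\|^2/4)\le\mathbb E\exp(\|P_Vg\|^2/4)\le2^{r/2}.\tag{18}$$

By (I7), $\mathbb E\|P_{V(S)}u\|^2\le(4I(S;U)+2r\log2)/d$.

**Part (b).** Let $u_\perp$ be the component of $u$ orthogonal to $\mathrm{span}\,\Theta$. Given $\Theta$ and the key, its law is invariant under the orthogonal maps that fix $\Theta$. Its conditional second-moment matrix is therefore at most $I/(d-K)\preceq2I/d$. Hence

$$\mathbb E\|P_{V(S)}u\|^2\le2\,\mathbb E\|P_{\mathrm{span}\,\Theta}u\|^2+4r/d.\qquad∎$$

**The Example of Class Means.** Let $n_y$ be the size of class $y$, and omit empty classes. Rescale the columns to $\Theta_y=n_y^{-1/2}\sum_{i:y_i=y}x_i$, which does not change their span. Condition on the labels. For an even link, $U^\top x$ has mean zero in each class, so $\mathbb E\|U^\top\Theta\|^2=O(1)$. The part of $\Theta$ orthogonal to $U$ is an independent standard Gaussian matrix with $d-k$ rows. Its least singular value $\sigma_{\min}$ satisfies $\mathbb E\sigma_{\min}^{-2}=O(1/d)$ for large $d$. Since $\|P_{\mathrm{span}\,\Theta}U\|\le\|U^\top\Theta\|/\sigma_{\min}$, we obtain $\beta=O(1/d)$.

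### A.7 Proof of Theorem 4

**Part (a).** Choose a Lipschitz link $\psi'$ with $\sum_y\mathbb E_{\gamma_k}|\psi_y-\psi_y'|\le\eta/4$. For a fixed $h$, the function $U\mapsto\mathbb E_x\psi'_{h(x)}(U^\top x)$ is within $\eta/4$ of $\mathrm{acc}_U(h)$. Its Lipschitz constant does not depend on $d$ or $h$.

For fixed $x$, the vector $U^\top x$ has the law of $(\|x\|/\|g\|)(g_1,\dots,g_k)$, where $g\sim\gamma_d$. When $x\sim\gamma_d$, this vector differs from $(g_1,\dots,g_k)$ by $o(1)$ in $L^1$. So the mean of the above function over $U$ is at most $\mathrm{acc}_0+\eta/4+o(1)$. By (I6), there is $c'=c'(\psi,\eta)>0$ such that, for large $d$,

$$\Pr_U[\mathrm{acc}_U(h)\ge\mathrm{acc}_0+\eta]\le e^{-c'd}\qquad\text{for every fixed }h.$$

The clean inputs are independent of $U$, and their labels carry at most $m\log K$ nats. Fano's inequality (I7) proves the claim.

**Part (c): Construction.** Let $N=\lceil d^{1/8}\rceil$. The key contains uniformly random, mutually orthogonal frames $U_1,\dots,U_N$. Let $V$ be their joint span, and write the polar decomposition

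$$P_{V^\perp}U=U_0A_0,\qquad A_0=(U^\top P_{V^\perp}U)^{1/2}.$$

The defender does not know $U_0$ or $A_0$. It does know the law of $A_0$, which is the same for every $V$. The key also contains independent draws $A_1,\dots,A_N$ from this law. On input $(x,y)$, the channel draws independent $s_j\sim r_y\gamma_k$ and $\zeta_j\sim\gamma_k$, and computes

$$z=P_{V^\perp}x+\sum_{j=1}^NU_j\big(A_js_j+(I-A_j^2)^{1/2}\zeta_j\big).\tag{19}$$

It outputs $z$ if $\|z-x\|_\infty\le d^{-1/4}$, and it outputs $x$ otherwise.

**Part (c): Budget.** The vector $\delta=z-x$ lies in $V$, and

$$\|\delta\|^2\le3\Big(\|P_Vx\|^2+\sum_j\|s_j\|^2+\sum_j\|\zeta_j\|^2\Big).$$

Given $y$, the joint density of $x$, the $s_j$ and the $\zeta_j$ is at most $\kappa_y^{-N-1}$ times the standard Gaussian density. A chi-square bound gives $\Pr[\|\delta\|>d^{1/8}]\le C^Ne^{-d^{1/4}/12}$.

By (18) and a union bound, with probability $1-o(1)$ every coordinate vector $e_i$ satisfies $\|P_Ve_i\|\le d^{-3/8}$. Since $|\delta_i|\le\|P_Ve_i\|\,\|\delta\|$, all $n\le\exp(d^{1/5})$ samples meet the budget with probability $1-o(1)$. We may therefore analyze (19) without the fallback.

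**Part (c): Exchangeability.** Given $U_1,\dots,U_N$, the law of $U$ is invariant under orthogonal maps of $V^\perp$. So $U_0$ is a uniform frame in $V^\perp$, independent of $A_0$. It follows that the pairs $(U_j,A_j)$, for $0\le j\le N$, are exchangeable.

Condition on $U$, the key and $y$. We can write $x=Us+(I-UU^\top)g$ with independent $s\sim r_y\gamma_k$ and $g\sim\gamma_d$. Then $P_{V^\perp}x$ equals $U_0A_0s$ plus an independent centered Gaussian with covariance $P_{V^\perp}-U_0A_0^2U_0^\top$. Consequently, the vectors $U_j^\top z$, for $0\le j\le N$, are independent, and $U_j^\top z$ has the law of $A_js+(I-A_j^2)^{1/2}\zeta$. The remaining component of $z$ is an independent standard Gaussian. The law of the protected data is thus a symmetric function of the $N+1$ pairs.

Let $\Lambda$ be the list of these pairs in uniformly random order, and let $J$ be the position of $(U_0,A_0)$ in it. Then $J$ is uniform and independent of $\Lambda$, the protected data and the clean inputs taken together. Hence every learner has $I(J;h,\Lambda)\le m\log K$.

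**Part (c): Conclusion.** Let $\kappa=(\kappa_1,\dots,\kappa_K)$. The functions $x\mapsto\psi(U_j^\top x)-\kappa$ are independent and centered. They are therefore orthogonal in $L^2(\gamma_d;\mathbb R^K)$, and each has norm at most $1$. The one-hot encoding of a classifier $h$ has norm $1$, and its inner product with the $j$-th function is at least $\mathrm{acc}_{U_j}(h)-\mathrm{acc}_0$.

By Bessel's inequality, at most $4/\eta^2$ indices $j$ satisfy $\mathrm{acc}_{U_j}(h)\ge\mathrm{acc}_0+\eta/2$. Fano's inequality gives

$$\Pr\big[\mathrm{acc}_{U_0}(h)\ge\mathrm{acc}_0+\eta/2\big]\le\frac{m\log K+\log2}{\log\big((N+1)\eta^2/4\big)}.$$

This is at most $\eta/2$ when $m\le c\log d$, $c$ is small and $d$ is large. Finally, $\mathbb E\|P_VU\|^2=Nk^2/d\to0$. By (10) and (7), $\sup_h|\mathrm{acc}_U(h)-\mathrm{acc}_{U_0}(h)|\to0$ in probability. This proves (c).

**Part (b).** Take $z=(I-UU^\top)x+U\zeta$ with a fresh $\zeta\sim\gamma_k$, and use the same fallback. The budget calculation above applies with $V$ replaced by the span of $U$. Without the fallback, $z$ has law $\gamma_d$ given $y$ and $U$. The protected data are then independent of $U$, and the argument for part (a) applies. ∎
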